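\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace,titlesec}
\titlelabel{\thetitle.\ }
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Zt}{\tilde{\mathbf{Z}}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\err}{\widehat{ATT}_{\cS}-ATT_{\cS}}
\newcommand{\pto}{\overset{p}{\to}}

\begin{document}
\onehalfspacing

\title{\Large\bf A Short Proof That the Fixed Effects Counterfactual
Estimator Is Unbiased and Consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of the main theorem of Liu, Wang,
and Xu (2024, Proposition 1): the fixed effects counterfactual estimator is
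unbiased for average treatment effects on the treated, and consistent as the
number of units grows. The proof writes down the weight on each untreated
observation, checks it with one identity, and bounds it by the
Cauchy--Schwarz inequality. It analyzes no regression coefficient and uses no
limit theorem. It allows treatment reversal, random time-varying covariates,
arbitrary effect heterogeneity, and serially correlated errors whose
variances are bounded only on average. It also yields a finite-sample bound
on the mean squared error. Two conditions that the original proof uses
tacitly are stated, and examples show that neither can be omitted.
\end{abstract}

\section{Introduction}

Imputation has become a standard way to estimate causal effects from
time-series cross-sectional data. Its simplest version, the fixed effects
counterfactual (FEct) estimator, regresses untreated outcomes on covariates
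and on unit and period effects. It then compares each treated outcome with
the prediction from that regression. Liu, Wang, and Xu (2024, hereafter LWX)
show that averages of these comparisons are unbiased for the average
treatment effect on the treated (ATT), and consistent when the number of
units grows and the number of periods stays fixed.

Consistency is not a direct consequence of textbook least squares theory,
because a unit effect cannot be learned from a fixed number of periods. The
literature has three ways around this. LWX work coefficient by coefficient.
They establish six matrix limits, solve a constrained least squares problem
with a Lagrange multiplier, show that all coefficients are unbiased and that
some are consistent, and then average the errors in the unit effects.
Gardner (2022) and Gardner et al.\ (2024) cast the estimator as a two-stage
procedure and appeal to large-sample theory for the generalized method of
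moments. Borusyak, Jaravel, and Spiess (2024) write it as a weighted sum of
outcomes and obtain consistency from a high-level assumption on the weights.
They verify that assumption separately, for staggered adoption with unit and
period effects only.

In this paper, I bound the weights directly, in the full setting of LWX. Each
weight is a sum of two terms. The first compares a unit with its own
untreated periods and is bounded by the length of the panel. The second
corrects for covariates and period effects and is controlled by the
Cauchy--Schwarz inequality. This route has three benefits. First, the unit
effects cancel exactly, so their estimation errors never arise. Second, no
sample moment has to converge, so second moments suffice and the units need
not be independent or identically distributed. Third, a single identity gives
unbiasedness, consistency with a rate, and the weighting representation that
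LWX prove separately.

The ingredients come from earlier work. The closest is Borusyak, Jaravel, and
Spiess (2024), from whom I take the plan of arguing through the weights and
bounding the variance unit by unit. The formula for the weights is a panel
version of the regression weights known in survey sampling (Deville and
S\"arndal 1992) and in cross-sectional causal inference (Kline 2011;
Chattopadhyay and Zubizarreta 2023). Centering at a unit's untreated mean is
the usual within transformation for incomplete panels (see Wansbeek and
Kapteyn 1989), which LWX and Gardner et al.\ (2024) also use. Without
covariates, Chen, Xi, and Yu (2024) identify the weights with an electrical
flow. What I add is the direct passage from the moment conditions of LWX to a
finite-sample error bound.

The scope is FEct, that is, Propositions 1 and 2 of LWX. Their Proposition 3
concerns a different estimator, based on interactive fixed effects in long
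panels, and is not treated here.

\section{The Fixed Effects Counterfactual Estimator}

This section sets out the model, states the results, and compares their
hypotheses with those of LWX.

\subsection{The Framework}

\paragraph{Setup.} There are $N$ units and $T\ge2$ periods. As $N\to\infty$,
both $T$ and the dimension of the covariate vector $\X_{it}$ stay fixed. The
treatment $D_{it}\in\{0,1\}$ may switch on and off, and the observed outcome
is $Y_{it}=Y_{it}(0)+D_{it}\delta_{it}$. The effects $\delta_{it}$ are
unrestricted. Let $\cO$ and $\cM$ be the sets of untreated and treated cells
$(i,t)$. Unit $i$ has $T_i$ untreated periods. As in LWX, always-treated
units have been removed, so $T_i\ge1$.

\medskip\noindent\textbf{Assumption 1} (\textit{Functional form})
$Y_{it}(0)=\X_{it}'\beta+\alpha_i+\xi_t+\varepsilon_{it}$ in every cell.

\medskip\noindent The \emph{design} $\cD$ is the collection of all $D_{it}$,
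$\X_{it}$, $\alpha_i$, and $\xi_t$.

\paragraph{Estimands.} Let $\cS\subseteq\cM$ be a nonempty set determined by
the design. It has $n$ cells, of which $n_i\le T-1$ belong to unit $i$. The
target is
\[
ATT_{\cS}=\frac1n\sum_{\cS}\delta_{it}.
\]
The choice $\cS=\cM$ gives the overall $ATT$. The cells with $D_{i,t-s}=0$
and $D_{i,t-s+1}=\dots=D_{it}=1$ give $ATT_s$, the effect in the $s$th period
of treatment. These averages over treated cells are the estimands in the
proof of LWX.

\medskip\noindent\textbf{Assumption 2} (\textit{Strict exogeneity})
$\E[\varepsilon_{it}\mid\cD]=0$ in every cell.

\medskip\noindent\textbf{Assumption 3} (\textit{Second moments}) There are a
constant $M$ and nonrandom numbers $v_i\ge1$ with $\sum_i v_i\le MN$ such
that, for all $i\neq j$ and all $t,r$,
\[
\E[\varepsilon_{it}^2\mid\cD]\le v_i,\qquad
\E[\varepsilon_{it}\varepsilon_{jr}\mid\cD]=0,\qquad
\E\|\X_{it}\|^2\le M.
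\]
The requirement $v_i\ge1$ costs nothing, since one may add 1 to each $v_i$
and to $M$.

\paragraph{Estimation strategy.} FEct is computed in three steps.

\noindent\textbf{Step 1.} Choose $(\hat\beta,\hat\alpha,\hat\xi)$ to minimize
$\sum_{\cO}(Y_{it}-\X_{it}'\hat\beta-\hat\alpha_i-\hat\xi_t)^2$.

\noindent\textbf{Step 2.} Set
$\hat Y_{it}(0)=\X_{it}'\hat\beta+\hat\alpha_i+\hat\xi_t$ in every cell.

\noindent\textbf{Step 3.} Report
$\widehat{ATT}_{\cS}=n^{-1}\sum_{\cS}(Y_{it}-\hat Y_{it}(0))$.

\medskip\noindent Moving a constant from the unit effects to the period
effects changes no prediction, so the normalization imposed by LWX can be
ignored.

Let $\Z_{it}$ stack $\X_{it}$ and the indicators of periods $2,\dots,T$. A
tilde denotes centering at the unit's untreated mean, so that in every cell,
treated or not,
\[
\Zt_{it}=\Z_{it}-\frac1{T_i}\sum_{r:\,(i,r)\in\cO}\Z_{ir}.
\]
Define
\[
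\G=\sum_{\cO}\Zt_{it}\Zt_{it}',\qquad
B=\sum_{i,t}v_i\|\Zt_{it}\|^2,\qquad
V=\frac1{n^2}\sum_i n_iv_i,
\]
and let $\lambda$ be the smallest eigenvalue of $\G$. Step 1 has a unique
solution, up to the normalization, exactly when $\lambda>0$. If $\lambda=0$,
any solution may be used, and ratios with denominator $\lambda$ are read as
$+\infty$.

\medskip\noindent\textbf{Assumption 4} (\textit{Nondegeneracy})
(a) $N/\lambda=O_p(1)$; (b) $V\pto0$.

\medskip\noindent Part (a) is the usual rank condition. Part (b) says that
the target averages over many cells: when the $v_i$ are bounded, it says only
that $n\to\infty$ in probability.

\subsection{Main Results}

Both results rest on the weights
\begin{equation}\label{eq:W}
W_{it}=\frac{n_i}{T_i}+\Zt_{it}'\bb,
\qquad\text{where}\quad \G\bb=\sum_{\cS}\Zt_{it}.
\end{equation}
The first term spreads the $n_i$ target cells of unit $i$ evenly over its
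untreated periods, which balances the unit effect. The second term sums to
zero over those periods, so it preserves this balance, and $\bb$ is chosen to
balance the remaining regressors. Complete proofs are in Section A of the
Supplementary Information.

\medskip\noindent\textbf{Proposition 1} (\textit{Unbiasedness and consistency
of FEct}) Let Assumptions 1--3 hold. Whenever $\lambda>0$,
\[
\E[\err\mid\cD]=0,\qquad
\E[(\err)^2\mid\cD]\le 2T\Big(T+\frac{B^2}{\lambda^2}\Big)V.
\]
If Assumption 4 also holds, then $\err=O_p(\sqrt V)$, and so $\err\pto0$ as
$N\to\infty$. In particular, these conclusions apply to $ATT$ and to each
$ATT_s$.

\medskip With the design and the effects held fixed, the first conclusion
reads $\E[\widehat{ATT}_{\cS}]=ATT_{\cS}$. By iterated expectations, the
unconditional bias is also zero whenever it is defined.

\medskip\noindent\textbf{Proposition 2} (\textit{FEct as a weighting
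estimator}) Let $\lambda>0$. For $(i,t)\in\cM$, let $W^{(it)}$ be the weights
\eqref{eq:W} for $\cS=\{(i,t)\}$. With or without covariates,
\[
\hat Y_{it}(0)=\sum_{(j,r)\in\cO}W^{(it)}_{jr}Y_{jr}.
\]
On $\cO$, these weights sum to one within unit $i$ and within period $t$, and
to zero within every other unit and every other period.

\paragraph{Remark 1: Relation to the original hypotheses.} LWX assume
independence between the errors and the design. I read this in the usual way,
as a statement about the whole array of mean-zero errors, and it then implies
Assumption 2. They also list four regularity conditions on the errors and
four on the design. Assumption 3 follows from three of these: error moments
bounded by unit-specific constants with a bounded average, no correlation
across units, and bounded second moments of the covariates. Their two
fourth-moment conditions, their bound on within-unit sums of covariates, and
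their eigenvalue condition for the factor model are not needed.

Assumption 4 states what their proof uses without listing it. Their Lemma 2
inverts the probability limit of a matrix that equals $\G/N$ once the
redundant period indicator is deleted. An invertible limit implies (a). Their
last step applies a law of large numbers across the treated units, and (b)
plays that role here. Since $V\le TMN/n^2$, part (b) is automatic when
$n/\sqrt N\to\infty$. For the overall $ATT$, it therefore follows from their
remaining condition, that each period's untreated share has a limit below
one. Section 3 shows that the listed conditions do not give consistency if
either part of Assumption 4 is omitted.

\paragraph{Remark 2: The exact condition on the target.} Under Assumptions
1--3 and 4(a), the same proof gives
\begin{equation}\label{eq:exp}
\err=\frac1n\sum_{\cS}\tilde\varepsilon_{it}+O_p(n^{-1/2}).
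\end{equation}
When $n\to\infty$, FEct is thus consistent if and only if the average on the
right tends to zero in probability. Any other hypothesis that makes it do so
can replace (b).

\paragraph{Remark 3: Checking the rank condition.} Without covariates, each
never-treated unit contributes $\mathbf I_{T-1}-\mathbf 1\mathbf 1'/T$ to
$\G$. This matrix has smallest eigenvalue $1/T$. Part (a) therefore holds if
the share of never-treated units is bounded away from zero, whatever the
other treatment histories are.

\section{Two Examples}

Both examples have no covariates and independent standard normal errors. In
both, $\lambda>0$ and each period's untreated share has a limit in $(0,1)$,
so the conditions listed by LWX hold.

\paragraph{Too few comparisons.} Let $T=2$ and $N=3k+1$. Unit 1 is never
treated, $2k$ units have treatment history $(0,1)$, and $k$ units have
history $(1,0)$. For the overall $ATT$, Assumption 4(b) holds, but
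$\lambda=1/2$. Only unit 1 is informative about $\xi_2-\xi_1$. The estimation
error is $-(\varepsilon_{12}-\varepsilon_{11})/3$ plus an independent normal
variable, so it does not tend to zero.

\paragraph{Too few target cells.} Let $T=3$. One unit has history $(0,1,1)$,
and the rest are divided equally among $(0,0,0)$, $(1,0,0)$, $(0,1,0)$, and
$(0,0,1)$. Assumption 4(a) holds by Remark 3, but $ATT_2$ involves a single
cell. The error in that cell is independent of the prediction, so
$\widehat{ATT}_2-ATT_2$ is normal with variance at least one for every $N$.

\section{Conclusion}

FEct subtracts a weighted sum of untreated outcomes from a sum of treated
ones. It is unbiased because the weights balance every regressor, and
consistent because they are not too large. Both facts can be read off
formula \eqref{eq:W}, with no study of the fitted coefficients.
Table~\ref{tb:proofs} compares this argument with the earlier ones.

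\begin{table}[!ht]
\centering\footnotesize
\caption{Comparison of Consistency Proofs}\label{tb:proofs}
\medskip
\begin{tabular}{p{0.32\textwidth}p{0.60\textwidth}}\hline\hline
Proof & What it rests on\\\hline
LWX & Six matrix limits, constrained least squares, unbiasedness and
consistency of coefficients, and averaging of the errors in the unit
effects\\[3pt]
Gardner (2022);\newline Gardner et al.\ (2024) & Large-sample theory for the
generalized method of moments\\[3pt]
Borusyak, Jaravel, and Spiess (2024) & A variance bound and an assumption on
the weights, verified separately for staggered adoption without
covariates\\[3pt]
This paper & One identity, and the Cauchy--Schwarz and Markov
inequalities\\\hline
\end{tabular}

\smallskip
\parbox{0.95\textwidth}{\textbf{Note:} The papers in the second and third
rows also establish asymptotic normality, which is not part of the theorem
considered here.}
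\end{table}

\section*{References}
{\small\singlespacing
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Borusyak, Kirill, Xavier Jaravel, and Jann Spiess. 2024. ``Revisiting
Event-Study Designs: Robust and Efficient Estimation.'' \emph{Review of
Economic Studies} 91(6): 3253--3285.
\item Chattopadhyay, Ambarish, and Jos\'e R. Zubizarreta. 2023. ``On the
Implied Weights of Linear Regression for Causal Inference.''
\emph{Biometrika} 110(3): 615--629.
\item Chen, Yudong, Xumei Xi, and Christina Lee Yu. 2024. ``Entry-Specific
Matrix Estimation under Arbitrary Sampling Patterns through the Lens of
Network Flows.'' arXiv:2409.03980.
\item Deville, Jean-Claude, and Carl-Erik S\"arndal. 1992. ``Calibration
Estimators in Survey Sampling.'' \emph{Journal of the American Statistical
Association} 87(418): 376--382.
\item Gardner, John. 2022. ``Two-Stage Differences in Differences.''
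arXiv:2207.05943.
\item Gardner, John, Neil Thakral, Linh T. T\^o, and Luther Yap. 2024.
``Two-Stage Differences in Differences.'' Working paper.
\item Kline, Patrick. 2011. ``Oaxaca-Blinder as a Reweighting Estimator.''
\emph{American Economic Review} 101(3): 532--537.
\item Liu, Licheng, Ye Wang, and Yiqing Xu. 2024. ``A Practical Guide to
Counterfactual Estimators for Causal Inference with Time-Series
Cross-Sectional Data.'' \emph{American Journal of Political Science} 68(1):
160--176. arXiv:2107.00856.
\item Wansbeek, Tom, and Arie Kapteyn. 1989. ``Estimation of the
Error-Components Model with Incomplete Panels.'' \emph{Journal of
Econometrics} 41(3): 341--361.
\end{list}}

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\begin{center}{\Large\bf Supplementary Information}\end{center}

\section{Proofs}

\subsection{Unbiasedness and Consistency of FEct}

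\begin{proof}[Proof of Proposition 1]
Let $\cH$ be the linear space of arrays $m_{it}=a_i+\Zt_{it}'\cc$. This is
the space over which Step 1 minimizes, because $a_i$ absorbs both the
centering and the first period effect. Suppose $\lambda>0$. Then $\cH$
contains $\hat Y(0)$, the array $\mu=Y(0)-\varepsilon$, and the weights $W$
of \eqref{eq:W}. Since $\Zt_{it}$ sums to zero over each unit's untreated
periods, every $m\in\cH$ satisfies
\begin{equation}\label{eq:bal}
\sum_{\cO}W_{it}m_{it}=\sum_i n_ia_i+\bb'\G\cc=\sum_{\cS}m_{it}.
\end{equation}

\emph{Unbiasedness.} The least squares residuals $Y-\hat Y(0)$ are orthogonal
on $\cO$ to $W\in\cH$. Taking $m=\hat Y(0)-\mu$ in \eqref{eq:bal} therefore
gives
$\sum_{\cS}(\hat Y_{it}(0)-\mu_{it})=\sum_{\cO}W_{it}(Y_{it}-\mu_{it})$.
As $Y=\mu+\varepsilon$ on $\cO$ and $Y=\mu+\delta+\varepsilon$ on $\cS$,
\begin{equation}\label{eq:err}
n(\err)=\sum_{\cS}\varepsilon_{it}-\sum_{\cO}W_{it}\varepsilon_{it}.
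\end{equation}
The coefficients on the right depend only on $\cD$, so the conditional mean
is zero.

\emph{Mean squared error.} Different units contribute conditionally
uncorrelated terms to \eqref{eq:err}, and within a unit
$(\sum_t x_t)^2\le T\sum_t x_t^2$. Hence
\begin{equation}\label{eq:var}
n^2\,\E[(\err)^2\mid\cD]\le T\Big(n^2V+\sum_{\cO}v_iW_{it}^2\Big).
\end{equation}
By Cauchy--Schwarz and $v_i\ge1$, we have
$\lambda^2\|\bb\|^2\le\|\sum_{\cS}\Zt_{it}\|^2\le nB$. Using also
$n_i/T_i\le T-1$ and $n\le n^2V$,
\[
\sum_{\cO}v_iW_{it}^2
\le 2\sum_i\frac{v_in_i^2}{T_i}+2B\|\bb\|^2
\le 2\Big(T-1+\frac{B^2}{\lambda^2}\Big)n^2V.
\]
So the conditional mean squared error is at most $RV$, where
$R=2T(T+B^2/\lambda^2)$.

\emph{Consistency.} Since $\|\Zt_{it}\|^2\le4\sum_r\|\Z_{ir}\|^2$ and
$\E\|\Z_{ir}\|^2\le M+1$, we have $\E B\le4T^2M(M+1)N$. Markov's inequality
and Assumption 4(a) give $R=O_p(1)$. Applying Markov's inequality again,
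conditionally on $\cD$ and on the event $R\le u$,
\[
\Pr\big(|\err|>u\sqrt V\big)\le\Pr(R>u)+1/u\qquad\text{for all }u>0.
\]
Thus the error is $O_p(\sqrt V)$, and it tends to zero in probability by
Assumption 4(b).
\end{proof}

\subsection{Two Consequences}

\begin{proof}[Proof of Proposition 2]
Use \eqref{eq:bal} with $\cS=\{(i,t)\}$. The choice $m=\hat Y(0)$, together
with the orthogonality of the residuals to $W^{(it)}$, gives the formula for
$\hat Y_{it}(0)$. Choosing $m$ to be the indicator of a unit or of a period
gives the stated sums.
\end{proof}

\begin{proof}[Proof of equation \eqref{eq:exp}]
By \eqref{eq:W}, the right side of \eqref{eq:err} equals
$\sum_{\cS}\tilde\varepsilon_{it}-\sum_{\cO}(\Zt_{it}'\bb)\varepsilon_{it}$.
As in \eqref{eq:var}, the second sum has conditional second moment at most
$TB\|\bb\|^2\le nTB^2/\lambda^2$. Since $B/\lambda=O_p(1)$, that sum is
$O_p(\sqrt n)$.
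\end{proof}

\end{document}
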